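# The exact trade-off between the mean and the standard deviation of regret in multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the worst-case standard deviation of pseudo-regret can be in a $K$-armed Gaussian bandit of length $T$, when the expected regret must be at most $R$ on every instance. Whenever $\sqrt{KT\log K}\ll R\ll T$, and uniformly in $K$, the optimum over all algorithms is
$$\big(2\arccos K^{-1/2}+o(1)\big)\,\frac{\sqrt T}{\log\big(R/\sqrt{KT\log K}\big)}.$$
It follows that (1) with two arms, generalized UCB1 misses the optimum by an unbounded factor for every exploration function, and (2) the regret needed for a standard deviation that does not grow with $K$ has order $\sqrt{KT\log K}$. The upper bound uses an index policy whose own pseudo-regret is observable, up to a deterministic constant and an error far below the reward noise.

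*Key words:* multi-armed bandit, pseudo-regret, typical deviation, sample adaptivity, UCB, minimax trade-off

## 1 Introduction

Bandit algorithms are traditionally compared by expected regret (Lai and Robbins 1985, Auer et al. 2002, Audibert and Bubeck 2009). A clinical trial or a pricing experiment is run only once, so the distribution of the regret also matters. Its far tail has been studied by Audibert et al. (2009), Gerchinovitz and Lattimore (2016), Fan and Glynn (2021) and Simchi-Levi et al. (2023). Its ordinary fluctuations have been studied for particular algorithms. Kalvit and Zeevi (2021) and Han et al. (2024) prove laws of large numbers for UCB, and Fan and Glynn (2022) prove CLTs for UCB and Thompson sampling at a fixed gap.

Our starting point is the CLT of Chen and Lu (2025) for two-armed generalized UCB1, which holds in all gap regimes. They ask whether extra exploration can buy a smaller *typical deviation* of the pseudo-regret at the cost of a larger *typical scale*. Within their class of algorithms they find that it cannot. This leaves open whether a deviation of order $\sqrt T$ is a feature of UCB or a necessary cost of learning.

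Later work treats the number of pulls instead. Chen and Lu (2026) show that worst-case regret times the worst-case standard deviation of a pull count is $\Omega(T^{3/2})$, and Wang et al. (2026) attain this up to a factor $\log K$. These results do not settle the question for regret, because pull counts may fluctuate most between tied arms, where the fluctuation costs nothing.

In this work we show that the trade-off does exist once all algorithms are allowed, and we compute it, with its leading constant, for any number of arms.

**The problem (informal).** There are $K$ Gaussian arms of unit variance and $T$ rounds. Among all algorithms with expected pseudo-regret at most $R$ on every instance, we seek the smallest worst-case standard deviation of the pseudo-regret. Call it $V(K,T,R)$. The number of arms may grow with $T$.

### 1.1 Contributions

Theorem 3.1 shows that, for $\sqrt{KT\log K}\ll R\ll T$,
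$$V(K,T,R)\sim\frac{c_K\sqrt T}{L},\qquad c_K=2\arccos\frac1{\sqrt K},\qquad L=\log\frac{R}{\sqrt{KT\log K}}.\tag{1}$$
The constant increases from $c_2=\pi/2$ to $c_\infty=\pi$.

**An exponential price for predictability.** The deviation can be made $o(\sqrt T)$, but halving it requires squaring the ratio $R/\sqrt{KT\log K}$. With two arms, the least deviation compatible with sublinear regret is $(\pi+o(1))\sqrt T/\log T$. At the regret level of UCB1 it is $(\pi+o(1))\sqrt T/\log\log T$, while UCB1 itself has deviation $\Omega(\sqrt T)$. The two-armed lower bound also holds for central quantile ranges, so it does not come from rare events (Proposition 4.2).

**A threshold in the number of arms.** Regret $O(\sqrt{KT\log K})$ is compatible with deviation at most $\sqrt T$, for all $K$ and $T$. In contrast, regret $\sqrt{\rho KT\log K}$ with $\rho<2$ forces the deviation to exceed $\sqrt T$ by a power of $K$ (Corollary 4.3).

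### 1.2 Technical overview

**A speed limit.** Suppose one arm leads all others by $\Delta$ and receives an expected share $a(\Delta)$ of the pulls. If the regret has standard deviation at most $S$, the Cramér–Rao inequality lets the angle $2\arcsin\sqrt a$ move by at most $S/\sqrt T$ per unit of $\log\Delta$. The angle has to travel a distance $c_K$. It can hardly move before $\Delta\approx\sqrt{K\log K/T}$, and it must arrive by $\Delta\approx R/T$. This gives the lower bound in (1). The link between the variability of an allocation and the sensitivity of its mean is due to Hu et al. (2006) for adaptive randomization and to Chen and Lu (2026) for bandits.

**An index policy that observes its own regret.** To move at the speed limit, we mix the uniform allocation with a nearly optimal allocation $q$, and raise the weight of $q$ slowly with the logarithm of its lead. But $q$ must be learned, so its mean reward fluctuates. This fluctuation has to be measured and cancelled, with an error that does not grow with $K$.

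We learn $q$ by a UCB rule whose index uses only the latest block of each arm's rewards. Let $\Phi$ be the sum of the winning indices over $t$ pulls, and let $W$ be the total reward noise in those pulls. The blocks are chosen so that $\operatorname{Var}\Phi\le(1+o(1))t$. Translation equivariance gives $\operatorname{Cov}(\Phi,W)=(1+o(1))t$. Hence
$$\operatorname{Var}(\Phi-W)=o(t).$$
So the observable difference between $\Phi$ and the collected reward equals the pseudo-regret, up to a constant and an error $o(\sqrt t)$. Summing winning indices recalls the prevailing charges of Weber (1992). Wang et al. (2026) also control a variance by viewing an index policy as selecting the largest entries of an array.

When no arm has a clear lead, changing the weight of $q$ cannot cancel anything. We then stop the UCB rule early, on a square-root boundary for $\Phi$ that makes the stopping time concentrate.

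**Additional notation.** We write $\operatorname{sd}$ for standard deviation, $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $u=(1/K,\dots,1/K)$. The constants $c$ and $C$ are positive and universal, and may change between lines.

**Organization of the paper.** Section 2 gives the model and the algorithm. Section 3 states the main result and Section 4 its implications. Proofs are in the appendices.

## 2 Preliminary

**The MAB model.** There are $K\ge2$ arms. Arm $i$ yields independent $\mathcal N(\mu_i,1)$ rewards, with $\mu\in[0,1]^K$. An algorithm $\mathcal A$ may randomize and may know $K$ and $T$. Let $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$, and let $N_i$ be the number of pulls of arm $i$ in $T$ rounds. The pseudo-regret is $\bar R_T=\sum_i\Delta_iN_i$. Define
$$\operatorname{Reg}(\mathcal A)=\sup_\mu\mathbb E_\mu\bar R_T,\qquad\operatorname{Dev}(\mathcal A)=\sup_\mu\operatorname{sd}_\mu(\bar R_T),$$
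$$V(K,T,R)=\inf\{\operatorname{Dev}(\mathcal A):\operatorname{Reg}(\mathcal A)\le R\}.$$
We also write $\mu_{\rm av}=\langle\mu,u\rangle$, and call $y=\mu^\star-\mu_{\rm av}$ the *lead* of the instance.

**Parameters.** Let $R\le T$, and suppose that $L$ in (1) exceeds a large universal constant. Set
$$\delta=L^{-10},\qquad p_0=L^{-5},\qquad t_0=\lfloor L^{-6}T\rfloor,\qquad n_0=\lfloor t_0/K\rfloor,$$
$$y_0=L^{30}\sqrt{\frac{K\log K}T},\qquad y_1=\frac R{L^4T},\qquad A=10p_0y_0,\qquad s=\frac{c_K}{\log(y_1/(10y_0))}.$$

**The target profile.** For $p\in[0,1]$ let
$$v(p)=\sqrt{\Big(p+\frac1{K-1}\Big)(1-p)}.$$
Put $p(z)=A/z$ for $0<z\le10y_0$, and continue this function by
$$z\,p'(z)=\min\{s\,v(p(z)),\ 1-p(z)\},\qquad z>10y_0.\tag{2}$$
Let $g(z)=zp(z)$ for $z>0$, and $g(z)=A$ for $z\le0$. When the lead $z$ is large enough, the algorithm aims to beat uniform play by $g(z)$ per round.

**The algorithm.** Define
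$$r(w)=4\sqrt{\frac{\log(Ke^LT/w)}w},\qquad\beta(w)=\frac{10\,r(w)}\delta.$$

> **Algorithm 1: Probe$(w_0)$.** Divide the fresh rewards of each arm into consecutive blocks of sizes $w_0,w_1,\dots$, where $w_{k+1}=\lfloor(1+\delta)w_k\rfloor$. Let $I_{i,k}$ be the mean of block $k$ of arm $i$, plus $\beta(w_k)$.
>
> 1. *Initial pulls.* Pull each arm $w_0$ times.
> 2. *Index pulls.* For $t=1,\dots,t_0$, give arm $i$ the index $I_{i,k}$ of its last completed block. Pull the arm with the largest index, breaking ties by label.

Let $\Phi_t$ be the sum of the first $t$ winning indices; it is known before the $t$-th index pull. Let $q_t$ be the empirical distribution of the arms in the first $t$ index pulls.

> **Algorithm 2: Calibrated UCB.**
>
> **Step 1 (screening).** For $n=1,\dots,n_0$, pull every arm once, and let $\hat y_n$ be the largest sample mean minus the average of the $K$ sample means. As soon as $\hat y_n>5y_0n_0/n$, set $\hat y=\min\{\hat y_n,\,1,\,12y_0n_0/n\}$ and go to Step 2b. If this never happens, go to Step 2a.
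>
> **Step 2a (small lead).**
> - Start Probe$(n_0)$, and let $\hat m$ be the average reward of its initial pulls. Stop it just before the first index pull $t$ that violates
> $$\Phi_t/t-\hat m\ge y_0\big(1+\sqrt{t/t_0}\big).\tag{3}$$
> Let $\tau\le t_0$ be the number of index pulls made.
> - If $\tau=0$, set $\hat p=0$ and $q=u$.
> - Otherwise set $q=q_\tau$ and make the same $\tau$ pulls again. Let $\hat d$ be their average reward minus $\hat m$, projected onto $[y_0/2,6y_0]$. Set $\hat p=A\tau/(t_0\hat d)$.
> - Go to Step 3.
>
> **Step 2b (large lead).**
> - Run Probe$(\lceil2/\delta\rceil)$ to its end. Set $q=q_{t_0}$, and let $B$ be $\Phi_{t_0}/t_0$ minus the average reward of the index pulls.
> - Set $\tilde p=p(\hat y)$. Pull arm $i$ another $m_i=\lfloor(1-2/L)T(\tilde pq_i+(1-\tilde p)/K)\rfloor$ times, and let $\hat\mu_i$ be the mean of these new rewards. Set $\hat d=\langle\hat\mu,q-u\rangle$.
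> - Let $\hat p$ be the projection of $g(\hat d+B)/\max\{\hat d,y_0\}$ onto the interval $\tilde p\pm\tilde p(1-\tilde p)/L$.
>
> **Step 3 (completion).** In each remaining round, independently draw an arm from the distribution proportional to $T(\hat pq+(1-\hat p)u)$ minus the vector of counts at the end of Step 2.

Lemma B.4 shows that the vector in Step 3 is always nonnegative, so the algorithm is well defined.

## 3 Main Result

**Theorem 3.1 (Mean–deviation frontier).** *There are universal constants $L_0$ and $C$ such that the following holds for all $K\ge2$, all $T$, and all $R\le T$ with $L=\log(R/\sqrt{KT\log K})\ge L_0$:*
$$c_K-C\frac{\log L}L-C\sqrt{\frac RT}\ \le\ \frac{L\,V(K,T,R)}{\sqrt T}\ \le\ c_K+C\frac{\log L}L.$$
*Algorithm 2 attains the upper bound.*

No further relation between $K$ and $T$ is assumed. The proofs are in Appendices A and B.

The theorem starts at a constant multiple of $\sqrt{KT\log K}$. Below that level the deviation is much larger, because the best arm is occasionally overlooked.

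**Proposition 3.2.** *Let $K\ge16$, $R\le T/2$ and $K^{-1/2}\le\gamma\le1/4$. Every algorithm with $\operatorname{Reg}\le R$ satisfies*
$$\operatorname{Dev}\ge\frac{\gamma R}2\exp\Big(-\frac{R^2}{4(1-2\gamma)^3KT}\Big).$$

This proposition adapts the known high-probability lower bound argument (Gerchinovitz and Lattimore 2016; Lattimore and Szepesvári 2020, Chapter 17), keeping track of the constant in the exponent.

**Remark 3.1 (Scope).** The lower bounds hold for every reward class that contains our Gaussian instances. The upper bound uses Gaussian noise and a known horizon. The powers of $L$ are not optimized and $L_0$ is large, so Algorithm 2 is not tuned for practical horizons.

## 4 Implications

### 4.1 Typical scale and typical deviation

Take $K=2$ and generalized UCB1, whose index is the sample mean plus $f(t)/\sqrt n$ after $n$ pulls. Assume, as Chen and Lu (2025) do, that $f$ increases, that $f(t)/\sqrt{\log\log t}\to\infty$, and that $f(t)/t^b$ decreases for some $b<1/2$.

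Choose the gap so that the fluid counts, defined by $n_2^{-1/2}-n_1^{-1/2}=\Delta/f(T)$ and $n_1+n_2=T$, have ratio $n_2/n_1=\lambda\in(0,1)$. The CLT in their Section 4.1 says that $\bar R_T$ is asymptotically normal, with center $n_2\Delta\asymp f(T)\sqrt T$ and standard deviation
$$\frac{2\sqrt{1+\lambda}}{1+\lambda^{3/2}}\cdot\frac{n_2\Delta}{f(T)}=\frac{2\sqrt\lambda\,(1-\sqrt\lambda)}{1+\lambda^{3/2}}\sqrt T.$$
Taking $\lambda=1/4$ and applying Fatou's lemma gives $\operatorname{Reg}\ge cf(T)\sqrt T$ and $\operatorname{Dev}\ge(4/9-o(1))\sqrt T$, whatever $f$ is.

By Theorem 3.1, deviation $(\pi/2+o(1))\sqrt T/\log f(T)$ is attainable with no larger worst-case regret. The reason is that UCB moves most of its allocation while the gap changes by a constant factor. Changing $f$ shifts that window, whereas the optimal algorithm widens it.

**Corollary 4.1.** *Fix $K$ and let $T\to\infty$. Every sequence of algorithms with $\operatorname{Reg}=o(T)$ has $\operatorname{Dev}\ge(2c_K-o(1))\sqrt T/\log T$, and some such sequence attains this bound.*

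Both claims follow from Theorem 3.1. Take $R=\max\{\operatorname{Reg},T/\log T\}$ for the first and $R=T/\log T$ for the second.

With two arms the obstruction is also visible in the bulk of the distribution. For $\alpha\in(0,1/2)$, consider the shortest interval $[\ell,\ell']$ with $\mathbb P_\mu(\bar R_T<\ell)\le\alpha$ and $\mathbb P_\mu(\bar R_T>\ell')\le\alpha$. Let $\operatorname{Wid}_\alpha$ be the supremum of its length over $\mu$, and let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$.

**Proposition 4.2.** *Let $K=2$ and $\sqrt T\ll R\ll T$, and fix $\alpha$. Every sequence of algorithms with $\operatorname{Reg}\le R$ satisfies*
$$\operatorname{Wid}_\alpha\ge(2z_\alpha-o(1))\,\frac\pi2\,\frac{\sqrt T}L.$$

The right side is the central quantile range of a normal law with the standard deviation in (1). The proof is in Appendix C.

### 4.2 The number of arms

**Corollary 4.3.**

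1. *For all $K\ge2$ and $T$, some algorithm has $\operatorname{Reg}\le C\sqrt{KT\log K}$ and $\operatorname{Dev}\le\sqrt T$.*
2. *Fix $0<\rho<2$. For large $K$ and $T\ge8K\log K$, every algorithm with $\operatorname{Reg}\le\sqrt{\rho KT\log K}$ has $\operatorname{Dev}\ge c\sqrt\rho\,K^{1/2-\rho/4}\sqrt{T/\log K}$.*

For the first part, apply Theorem 3.1 with $L$ a large constant. If the corresponding $R$ exceeds $T$, any fixed schedule works. For the second part, take $\gamma=1/\log K$ in Proposition 3.2.

Taking $\gamma=1/4$ instead shows that the minimax rate $O(\sqrt{KT})$ forces deviation $\Omega(\sqrt{KT})$, when $K\ge16$ and $T/K$ is large. Thus a factor $\sqrt{\log K}$ in the mean buys a factor $\sqrt K$ in the standard deviation.

## 5 Conclusion

We have computed the smallest worst-case standard deviation of pseudo-regret for regret budgets between $\sqrt{KT\log K}$ and $T$, uniformly in the number of arms. Below a constant multiple of $\sqrt{KT\log K}$ we have only a lower bound, and we have not shown that the exponent in Corollary 4.3 is attained. It also remains open whether the frontier can be reached without knowing the horizon, or for general sub-Gaussian rewards.

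## A Proof of the lower bounds

### A.1 Helper lemmas

The following three standard facts are used in Appendices A and B.

**Lemma A.1 (Gaussian bounds).** *If $F$ is an $\ell$-Lipschitz function of independent unit-variance normal variables, then $\operatorname{Var}F\le\ell^2$ and $\mathbb P(F-\mathbb EF\ge x)\le e^{-x^2/(2\ell^2)}$ for $x\ge0$ (Boucheron et al. 2013, Theorems 3.20 and 5.6).*

*For $Z\sim\mathcal N(0,1)$ and $x\ge0$, both $\mathbb P(|Z|>x)$ and $\mathbb E(|Z|-x)_+^2$ are at most $e^{-x^2/2}$. For $a,b>0$, a standard Gaussian random walk ever exceeds the line $a+bn$ with probability at most $e^{-2ab}$.*

**Lemma A.2 (Score identity).** *Consider an experiment of deterministic length, with arms $A_t$ and reward noises $\zeta_t$. For a square-integrable statistic $H$ and $h\in\mathbb R^K$,*
$$\frac d{dx}\mathbb E_{\mu+xh}H\Big|_{x=0}=\mathbb E_\mu\Big[H\sum_th_{A_t}\zeta_t\Big].$$
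*The sum has mean zero and variance $\sum_ih_i^2\,\mathbb E_\mu N_i$.*

This follows by differentiating the likelihood ratio $\exp(x\sum_th_{A_t}\zeta_t-x^2\sum_th_{A_t}^2/2)$.

**Lemma A.3 (Change of measure).** *If $\mu'$ differs from $\mu$ only in coordinate $i$, by $\Delta$, then every event $E$ determined by the history satisfies*
$$\mathbb P_\mu(E)\log\frac1{\mathbb P_{\mu'}(E)}\le\frac{\Delta^2}2\mathbb E_\mu N_i+\log2.$$

This combines data processing with the divergence decomposition (Lattimore and Szepesvári 2020, Lemma 15.1).

### A.2 Proof of the lower bound in Theorem 3.1

**Lemma A.4 (Speed limit).** *Fix an algorithm with $\operatorname{Dev}=S$, an arm $i$, and $\Delta_0\in[0,1/2]$. There is a path of instances $\mu(\Delta)$, $\Delta_0\le\Delta\le1/2$, with the following properties. The other arms share a common mean, which is $1/2$ at $\Delta_0$, and arm $i$ leads them by $\Delta$. With $a(\Delta)=\mathbb E_{\mu(\Delta)}N_i/T$ and $\varphi=2\arcsin\sqrt a$,*
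$$|\varphi'(\Delta)|\le\min\Big\{\frac S{\Delta\sqrt T},\frac{\sqrt T}2\Big\}.$$

*Proof.* The map $\mu\mapsto\mathbb E_\mu N_i$ is a Gaussian convolution of a bounded function, so it is smooth and Lipschitz. Let the common mean $m$ solve $m'(\Delta)=-a(\Delta)$ with $m(\Delta_0)=1/2$. Then $1/2-\Delta\le m\le1/2$, so the path stays in $[0,1]^K$.

Its velocity is $1-a$ in coordinate $i$ and $-a$ elsewhere. The score in Lemma A.2 therefore has variance
$$(1-a)^2Ta+a^2T(1-a)=Ta(1-a).$$
Cauchy–Schwarz gives $T|a'|\le\operatorname{sd}(N_i)\sqrt{Ta(1-a)}$, that is, $|\varphi'|\le\operatorname{sd}(N_i)/\sqrt T$. (If $a\in\{0,1\}$ anywhere, then $a$ is constant by absolute continuity.)

Finally, $\operatorname{sd}(N_i)\le T/2$, and $\bar R_T=\Delta(T-N_i)$ gives $\operatorname{sd}(N_i)\le S/\Delta$. ∎

Now take an algorithm with $\operatorname{Reg}\le R$ and $\operatorname{Dev}=S$. We may assume $S\le\sqrt T$ and $R\le T/4$, since otherwise the claimed bound is trivial.

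Let $\Delta_1=\min\{L^2R/T,1/2\}$. On any path from Lemma A.4 that starts below $\Delta_1$, the regret bound gives $1-a(\Delta_1)\le R/(T\Delta_1)$. Hence
$$\varphi(\Delta_1)\ge\pi-C/L-C\sqrt{R/T}.\tag{4}$$
Choose $i$ so that $\mathbb EN_i\le T/K$ when all means equal $1/2$.

**Case 1: $K<L^8$.** Start at $\Delta_0=0$, where $\varphi\le2\arcsin K^{-1/2}=\pi-c_K$. Use the second bound of Lemma A.4 up to $\Delta=1/(L\sqrt T)$ and the first bound afterwards. This gives
$$\varphi(\Delta_1)\le\pi-c_K+\frac1{2L}+\frac S{\sqrt T}\log\frac{L^3R}{\sqrt T}.$$
The logarithm is at most $L+C\log L$.

**Case 2: $K\ge L^8$.** Start at $\Delta_0=\sqrt{K\log K/(2T)}\le\Delta_1$. The event $E=\{N_i\le2T/K\}$ has probability at least $1/2$ when all means equal $1/2$. By Lemma A.3, it has probability at least $1/(4\sqrt K)$ under $\mu(\Delta_0)$. Thus
$$S/\Delta_0\ge\operatorname{sd}(N_i)\ge T\,(a(\Delta_0)-2/K)\,K^{-1/4}/2.$$
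It follows that $a(\Delta_0)\le CK^{-1/4}\le CL^{-2}$, so $\varphi(\Delta_0)\le C/L$. Lemma A.4 now gives
$$\varphi(\Delta_1)\le\frac CL+\frac S{\sqrt T}\log\frac{\Delta_1}{\Delta_0},$$
and again the logarithm is at most $L+C\log L$.

In both cases, comparison with (4) yields
$$\frac S{\sqrt T}(L+C\log L)\ge c_K-\frac CL-C\sqrt{\frac RT},$$
which proves the lower bound. ∎

### A.3 Proof of Proposition 3.2

At $\mu=0$, choose $i$ with $\mathbb EN_i\le T/K$. By Markov's inequality, $E=\{N_i\le\gamma T\}$ has probability at least $1-1/(\gamma K)\ge1-\gamma$.

Raise $\mu_i$ to $\Delta=R/((1-2\gamma)T)\le1$. By Lemma A.3, under the new instance
$$\mathbb P(E)\ge\frac14\exp\Big(-\frac{R^2}{2(1-2\gamma)^3KT}\Big).$$
On $E$ we have $\bar R_T-\mathbb E\bar R_T\ge(1-\gamma)T\Delta-R\ge\gamma R$. Therefore $\operatorname{sd}(\bar R_T)\ge\gamma R\sqrt{\mathbb P(E)}$. ∎

## B Proof of the upper bound in Theorem 3.1

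Throughout, $L\ge L_0$ is large and the constants in $O(\cdot)$ are universal. The assumption $R\le T$ gives $T\ge e^{2L}K\log K$. Consequently
$$n_0\ge2/\delta,\quad Kn_0\ge t_0/2,\quad K\lceil2/\delta\rceil\le\delta t_0,\quad y_0n_0\ge1,\quad10y_0<y_1<1.$$
Also $s=c_K/(L-34\log L-\log10)\in[1/L,C/L]$.

Put $\varepsilon=(Ke^L)^{-7}$. We will use
$$Ky_1\sqrt\varepsilon\le e^{-L}/\sqrt T,\qquad\delta^2y_0^2n_0\ge\tfrac14L^{34}\log K.\tag{5}$$

We let each part of the algorithm draw its rewards from its own independent array. This does not change the law of the run. It defines both probes up to time $t_0$, whether or not they are used.

### B.1 Helper lemmas

**Lemma B.1 (Profile).** *The function $g$ is 1-Lipschitz. On $z\ge3y_0$:*

(a) *$p(z)\ge p_0$ and $2y_0\le z(1-p(z))\le y_1$;*

(b) *$|g'(z)-p(z)|\le s\,v(p(z))$ for $z\ne10y_0$;*

(c) *$\log(1-p(z))$ is a 1-Lipschitz function of $\log z$.*

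*Proof.* On $[3y_0,10y_0)$ we have $|zp'|=p\le4p_0$. Since $v(p)\ge\sqrt{p/2}$ there and $s\ge1/L$, we get $|zp'|\le\min\{sv(p),1-p\}$. By (2), the same bound holds above $10y_0$. This proves (b) and (c).

We have $g'=0$ below $10y_0$, and $g'=p+zp'\in[0,1]$ above it. So $g$ is 1-Lipschitz and $z(1-p(z))=z-g(z)$ is nondecreasing. At $3y_0$ it equals $3y_0-A\ge2y_0$. The minimum of $p$ is $p(10y_0)=p_0$.

The ratio $(1-p)/v(p)$ decreases in $p$. Hence the minimum in (2) equals $sv(p)$ up to some point $z_*$, and $1-p$ afterwards. The substitution $a=1/K+(1-1/K)p$ gives
$$s\log\frac{z_*}{10y_0}\le\int_0^1\frac{dp}{v(p)}=\int_{1/K}^1\frac{da}{\sqrt{a(1-a)}}=c_K.$$
Thus $z_*\le y_1$. Since $z(1-p(z))$ is constant beyond $z_*$, part (a) follows. ∎

**Lemma B.2.** *For every probability vector $q$ and every $p\in[0,1)$,*
$$\sum_i\frac{(q_i-1/K)^2}{pq_i+(1-p)/K}\le\frac1{v(p)^2}.$$

*Proof.* The left side is convex in $q$, so it is largest at a vertex of the simplex. With $a$ as above, its value there is $(1-1/K)^2/(a(1-a))=v(p)^{-2}$. ∎

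**Lemma B.3 (Probe).** *Let $w_0\in\{\lceil2/\delta\rceil,n_0\}$. There is a random variable $D\ge0$, with $\mathbb P(D>0)\le\varepsilon$ and $\mathbb ED^2\le\varepsilon/T$, for which the following hold.*

(a) *For $1\le t\le t_0$ there is a $\sqrt{(1+\delta)t}$-Lipschitz function $\Phi_t^\circ$ of the reward array with $0\le\Phi_t^\circ-\Phi_t\le2tD$. Moreover, $\Phi_t^\circ/t$ is nonincreasing in $t$.*

(b) *For $t=t_0$, and for all $t\le t_0$ when $w_0=n_0$,*
$$\mu^\star-D\le\Phi_t/t\le\langle\mu,q_t\rangle+\delta y_0+D.$$

(c) *If $w_0=\lceil2/\delta\rceil$ and $W$ is the total noise in the $t_0$ index pulls, then $\operatorname{sd}(\Phi_{t_0}-W)\le3\sqrt{\delta t_0}$.*

*Proof.* Only blocks $k$ with $w_1+\dots+w_k<t_0$ can supply an index, and we consider only these. For each arm their sizes sum to at most $2t_0\le T$.

Write $r_k=r(w_k)$ and $\beta_k=\beta(w_k)$. Define
$$D=\max_{i,k}\big(|I_{i,k}-\beta_k-\mu_i|-r_k\big)_+.$$
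By Lemma A.1, block $(i,k)$ contributes at most $(w_k/(Ke^LT))^8$ to $\mathbb P(D>0)$. It contributes at most $1/w_k$ times that amount to $\mathbb ED^2$. Summing over blocks gives the two bounds on $D$.

(a) Since $w_{k+1}\ge(1+\delta/2)w_k$, we have $r_{k+1}\le(1-\delta/5)r_k$, and so $\beta_k-\beta_{k+1}\ge2r_k$. Hence
$$I_{i,k'}\le I_{i,k}+2D\qquad\text{for }k'\ge k.\tag{6}$$
Let block $(i,k)$ issue $w_{k+1}$ tickets, each of value $I_{i,k}$. Every index pull uses one ticket, whose value is the winning index. Let $\Phi_t^\circ$ be the sum of the $t$ largest ticket values. Clearly $\Phi_t^\circ\ge\Phi_t$, and $\Phi_t^\circ/t$ is nonincreasing.

By (6) and the selection rule, a ticket still unused after $t$ pulls exceeds any used ticket by at most $2D$. This gives $\Phi_t^\circ-\Phi_t\le2tD$.

Finally, $\Phi_t^\circ$ is the maximum of $\sum_{i,k}c_{i,k}I_{i,k}$ over $0\le c_{i,k}\le w_{k+1}$ with $\sum c_{i,k}=t$. Each of these affine functions of the rewards has squared gradient norm $\sum c_{i,k}^2/w_k\le(1+\delta)t$.

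(b) A winning index $I_{i,k}$ is at least the current index of a best arm. Therefore
$$\mu^\star-D\le I_{i,k}\le\mu_i+2\beta_k+D.$$
It remains to show that the average bonus is at most $\delta y_0/2$. Put $\bar w=\delta t_0/K$. Then
$$\beta(\bar w)\le CL^{18.5}\sqrt{K\log K/T}=CL^{-3/2}\delta y_0.$$
If $w_0=n_0$, then $w_0\ge\bar w$ and every bonus is at most $\beta(\bar w)$.

Otherwise, note that $w\beta(w)/w^{1/4}$ increases on $(0,T]$. Summing a geometric series, for each arm,
$$\sum_{k:\,w_k\le\bar w}w_{k+1}\beta_k\le\frac C\delta\,\bar w\beta(\bar w).$$
Over all arms this is $Ct_0\beta(\bar w)$. Every other pull has bonus at most $\beta(\bar w)$. So the average bonus over $t_0$ pulls is at most $C\beta(\bar w)\le\delta y_0/2$.

(c) Write $\Phi=\Phi_{t_0}$. By (a) and Lemma A.1,
$$\operatorname{sd}(\Phi)\le\sqrt{(1+\delta)t_0}+2t_0\|D\|_2\le(1+\delta)\sqrt{t_0}.$$
Let $W_0$ be the total noise in the initial pulls. Adding $x$ to every reward changes no decision of the probe, and adds $t_0x$ to $\Phi$. Lemma A.2 with $h=(1,\dots,1)$ therefore gives
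$$\operatorname{Cov}(\Phi,W+W_0)=t_0,\qquad\operatorname{Var}(W+W_0)=t_0+Kw_0\le(1+\delta)t_0.$$
Consequently
$$\operatorname{Var}(\Phi-W-W_0)\le\big((1+\delta)^2-2+1+\delta\big)t_0\le4\delta t_0.$$
Adding $\operatorname{sd}(W_0)\le\sqrt{\delta t_0}$ completes the proof. ∎

**Lemma B.4 (Feasibility).** *At the end of Step 2, the vector of counts is coordinatewise at most $T(\hat pq+(1-\hat p)u)$.*

*Proof.* After Step 2a the counts are $2\tau q+2Kn_0u$. The range of $\hat d$ gives $2\tau/T\le\hat p\le20p_0$. Also $2Kn_0\le2L^{-6}T\le(1-\hat p)T$.

In Step 2b we have $5y_0<\hat y\le1$. Lemma B.1(a) gives $\tilde p\ge p_0$ and $1-\tilde p\ge2y_0/\hat y$. In particular,
$$T(1-\tilde p)\ge2Ty_0\ge L^{30}K.\tag{7}$$
The projection ensures that $\hat p\ge(1-1/L)\tilde p$ and $1-\hat p\ge(1-1/L)(1-\tilde p)$. After subtracting the counts $m_i$, there is therefore room for $T\tilde p/L$ pulls distributed as $q$, and for $T(1-\tilde p)/L$ pulls distributed as $u$.

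The first allowance covers the $t_0$ index pulls. Screening used $Kn\le12Kn_0y_0/\hat y\le6t_0(1-\tilde p)$ uniform pulls, and the probe used at most $3KL^{10}$ more. By (7), these fit in the second allowance. ∎

**Lemma B.5 (Screening).** *Let $\bar y=\max\{y,y_0\}$. There is an event $\mathcal S$ with $\mathbb P(\mathcal S^c)\le2K\exp(-2\delta^2n_0y_0\bar y)$ on which:*

(a) *if Step 2a is entered, then $y\le6y_0$;*

(b) *if Step 2b is entered, then $y>4y_0$ and $\hat y=(1+O(\delta))y$.*

*Proof.* Put $b_n=y_0n_0/n$. Let $\mathcal S$ be the event that, for every $i$ and every $n\le n_0$, the mean of the first $n$ screening rewards of arm $i$ is within $\delta(\bar y+b_n)$ of $\mu_i$. The last statement of Lemma A.1 gives the probability bound. Since $\bar y\le y+b_n$, on $\mathcal S$ we have
$$|\hat y_n-y|\le2\delta(y+2b_n).$$
If $\hat y_n\le5b_n$, it follows that $y\le6b_n$. With $n=n_0$ this proves (a).

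If screening stops at $n$ with $\hat y_n>5b_n$, the same display gives $\hat y_n=(1+O(\delta))y$ and $y>4y_0$. For $n\ge2$ we also have $y\le6b_{n-1}\le12b_n$. For $n=1$ we have $y\le1\le b_1$. So both truncation levels in the definition of $\hat y$ are at least $y$, and $|\hat y-y|\le|\hat y_n-y|$. ∎

### B.2 Proof of the upper bound

Fix $\mu$, and let $d=\langle\mu,q-u\rangle$. The theorem reduces to the following statement.

**Lemma B.6.** *There is a deterministic number $G=G(\mu)$ with $|y-G|\le2y_1$ and*
$$\|\hat pd-G\|_2\le(s+CL^{-2})/\sqrt T.$$

*Proof of the upper bound in Theorem 3.1.* Given the history before Step 3, $\bar R_T$ has mean $T(y-\hat pd)$. Its conditional variance is at most this mean, because the remaining draws are independent and all gaps lie in $[0,1]$. Lemma B.6 gives
$$\mathbb E\bar R_T\le2Ty_1+\sqrt T\le CR/L^4\le R.$$
By the law of total variance and $R\le T$,
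$$\operatorname{Var}\bar R_T\le T(s+CL^{-2})^2+CT/L^4.$$
Since $s=c_K/L+O(L^{-2}\log L)$, the upper bound follows. ∎

### B.3 Proof of Lemma B.6

**Definition of $G$.** For the probe of Step 2a, put $F_t=\Phi_t^\circ/t-\hat m$ and
$$t^*=\#\big\{1\le t\le t_0:\ \mathbb EF_t\ge y_0(1+\sqrt{t/t_0})\big\}.$$
For the probe of Step 2b, put $Y=\mathbb E\Phi_{t_0}/t_0-\mu_{\rm av}$. By Lemma B.3(b), $|Y-y|\le2\delta y_0$. Define
$$G=\begin{cases}At^*/t_0,&y\le4y_0,\\ g(Y),&y>4y_0.\end{cases}$$
Lemma B.1(a) gives $|y-G|\le2y_1$.

**Failure of screening.** The gaps sum to $Ky$, so $|d|\le Ky$ and $|\hat pd-G|\le CK\bar y$ always. Write $x=\bar y/y_0\ge1$. By Lemma B.5 and (5),
$$\sqrt T\,\|(\hat pd-G)\mathbf 1_{\mathcal S^c}\|_2\le CK^2\sqrt{\log K}\,L^{30}\,x\,K^{-L^{34}x/4}\le L^{-2}.$$
We bound the contribution of $\mathcal S$ separately for the two branches.

**Case 1: Step 2a is entered.** Here $y\le6y_0$. Let
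$$\mathcal G_1=\{D=0,\ |\hat m-\mu_{\rm av}|\le\delta y_0\}.$$
By Lemma B.3 and (5), $\mathbb P(\mathcal G_1^c)\le2\varepsilon$. The complement thus contributes at most $CKy_0\sqrt\varepsilon\le Ce^{-L}/\sqrt T$ to the $L^2$ norm. We work on $\mathcal G_1$.

First we compare $\hat pd$ with $A\tau/t_0$. Both vanish if $\tau=0$. If $\tau\ge1$, then (3) at $t=\tau$ and Lemma B.3(b) give $d\ge(1-2\delta)y_0$. Also $d\le y\le6y_0$. So the projection defining $\hat d$ can only reduce its error, and
$$|\hat d-d|\le|e|+|\hat m-\mu_{\rm av}|,$$
where $e$ is the average noise in the repeated pulls. Conditionally on the past, $e\sim\mathcal N(0,1/\tau)$. Therefore
$$|\hat pd-A\tau/t_0|=\hat p\,|\hat d-d|\le20p_0\frac\tau{t_0}\big(|e|+|\hat m-\mu_{\rm av}|\big).$$
The right side has $L^2$ norm at most $Cp_0/\sqrt{t_0}\le CL^{-2}/\sqrt T$.

Next we compare $A\tau/t_0$ with $G$. If $y>4y_0$, then $\Phi_t/t-\hat m\ge y-\delta y_0\ge2y_0$ for every $t$, so $\tau=t_0$. In addition $Y\le10y_0$, so $G=A$, and the two quantities agree.

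Suppose instead that $y\le4y_0$. Let $\tau^\circ$ be the number of $t\le t_0$ with $F_t\ge y_0(1+\sqrt{t/t_0})$. The sequence $F_t$ is nonincreasing and the boundary increases, so these $t$ form an initial segment. The same is true in the definition of $t^*$. On $\{D=0\}$, Lemma B.3(a) gives $\tau=\tau^\circ$.

Each $F_t$ is Lipschitz in the rewards, with constant at most $\sqrt{(1+\delta)/t}+(Kn_0)^{-1/2}\le3/\sqrt t$. There are two tails to bound.

- Let $j\ge1$ and $t=t^*+1+j\le t_0$. Since $\mathbb EF_t\le\mathbb EF_{t^*+1}$, the event $\tau^\circ\ge t$ requires
$$F_t-\mathbb EF_t\ge\frac{y_0(\sqrt t-\sqrt{t-j})}{\sqrt{t_0}}\ge\frac{y_0\,j}{2\sqrt{t\,t_0}}.$$
- Let $1\le j\le t^*$ and $t=t^*-\lfloor j/2\rfloor\ge t^*/2$. The event $\tau^\circ\le t^*-j$ implies $\tau^\circ<t$. Since $\mathbb EF_t\ge\mathbb EF_{t^*}$, it requires
$$\mathbb EF_t-F_t\ge\frac{y_0(\sqrt{t^*}-\sqrt t)}{\sqrt{t_0}}\ge\frac{y_0\lfloor j/2\rfloor}{3\sqrt{t\,t_0}}.$$

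Gaussian concentration gives $\mathbb P(|\tau^\circ-t^*|\ge j)\le2\exp(-cy_0^2j^2/t_0)$ for $j\ge2$. Hence
$$\frac A{t_0}\|\tau^\circ-t^*\|_2\le\frac{CA}{t_0}\Big(1+\frac{\sqrt{t_0}}{y_0}\Big)\le\frac{Cp_0}{\sqrt{t_0}}.$$
Altogether, Case 1 contributes at most $CL^{-2}/\sqrt T$.

**Case 2: Step 2b is entered.** Here $y>4y_0$, $\hat y=(1+O(\delta))y$ and $G=g(Y)$. Define
$$\xi=\frac{\Phi_{t_0}-\mathbb E\Phi_{t_0}-W}{t_0},\qquad e=\hat d-d.$$
The average reward of the index pulls is $\langle\mu,q\rangle+W/t_0$. The definition of $B$ and Lemma B.3(c) therefore give
$$d+B=Y+\xi,\qquad\|\xi\|_2\le3\sqrt{\delta/t_0}\le CL^{-2}/\sqrt T.\tag{8}$$
By (7), $m_i\ge(1-3/L)T(\tilde pq_i+(1-\tilde p)/K)$. Given the screening and the probe, $e$ is centered normal, and by Lemma B.2 its conditional variance is
$$\sum_i\frac{(q_i-1/K)^2}{m_i}\le\frac1{(1-3/L)\,T\,v(\tilde p)^2}.\tag{9}$$

Let
$$\mathcal G_2=\{D=0,\ |W|\le\delta y_0t_0,\ |e|\le\delta\hat y\}.$$
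We have $W\sim\mathcal N(0,t_0)$. Since $v(\tilde p)^2\ge2p_0y_0/\hat y$, the ratio of $(\delta\hat y)^2$ to the variance in (9) is at least $\delta^2p_0Ty_0^2=L^{35}K\log K$. So this branch is entered with $\mathcal G_2$ failing with probability at most $3\varepsilon$.

Whether or not $\mathcal G_2$ holds, Lemmas B.1(a) and B.3(b) give
$$0\le y-\hat pd=\hat p(y-d)+(1-\hat p)y\le\delta y_0+2D+2(1-\tilde p)y\le Cy_1+2D.$$
By (5), the failure of $\mathcal G_2$ thus contributes at most $Cy_1\sqrt\varepsilon+2\|D\|_2\le Ce^{-L}/\sqrt T$.

On $\mathcal G_2$, Lemma B.3(b) gives $|d-y|\le\delta y_0$ and $|B|\le2\delta y_0$. Hence $\hat d$, $\hat d+B$, and every $z$ between $Y$ and $Y+e$ are all $(1+O(\delta))\hat y$ and exceed $3y_0$. For such $z$, Lemma B.1(c) and $\tilde p\ge p_0$ give
$$|p(z)-\tilde p|\le C\delta(1-\tilde p)\le CL^{-5}\tilde p(1-\tilde p).\tag{10}$$
By Lemma B.1(a) and (c), we also have
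$$1-\frac{g(\hat d+B)}{\hat d}=\frac{(\hat d+B)(1-p(\hat d+B))-B}{\hat d}=(1+O(\delta))(1-\tilde p).$$
So the projection in Step 2b is inactive. It follows that $\hat p\hat d=g(\hat d+B)$, and that (10) also holds with $\hat p$ in place of $p(z)$.

Using (8), we obtain
$$\hat pd-G=\big[g(Y+e+\xi)-g(Y+e)\big]+\int_Y^{Y+e}\big(g'(z)-\hat p\big)\,dz.$$
The bracket is at most $|\xi|$ in absolute value. By Lemma B.1(b), (10) and $\tilde p(1-\tilde p)\le v(\tilde p)$,
$$|g'(z)-\hat p|\le s\,v(p(z))+|p(z)-\hat p|\le(s+CL^{-5})\,v(\tilde p).$$
Hence $|\hat pd-G|\le|\xi|+(s+CL^{-5})v(\tilde p)|e|$ on $\mathcal G_2$. By (8) and (9), Case 2 contributes at most $(s+CL^{-2})/\sqrt T$.

Adding the contributions of $\mathcal S^c$, Case 1 and Case 2 proves Lemma B.6. ∎

## C Proof of Proposition 4.2

Write $H=\operatorname{Wid}_\alpha$. We may assume $H=O(\sqrt T/L)$. We use two observations.

First, for $a\in(0,1)$, the event $\{N_1>aT\}$ is determined by the internal randomness, the first $\lfloor aT\rfloor$ rewards of arm 1, and the first $T-\lfloor aT\rfloor-1$ rewards of arm 2. Indeed, it occurs exactly when the first request beyond these rewards is for arm 1. Moving $\mu$ by $h(1-a,-a)$ shifts this Gaussian vector by a distance of at most $h\sqrt{Ta(1-a)}$. By the Neyman–Pearson lemma, the normal quantile of $\mathbb P(N_1>aT)$ changes by at most that distance.

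Second, suppose arm 1 leads by $\Delta>0$ and $\mathbb P(N_1>aT)<1-\alpha$. Since $\bar R_T=\Delta(T-N_1)$, the definition of $H$ gives $\mathbb P(N_1>aT+H/\Delta)\le\alpha$.

Fix $0<z<z_\alpha$ and $0<\kappa<1/2$. Start with $\mu^{(0)}=(1/2,1/2)$, $\Delta^{(0)}=0$ and $a_0=1/2$. Label the arms so that $\mathbb P_{\mu^{(0)}}(N_1>T/2)\le1/2$. Set $h_0=2z/\sqrt T$, and $h_j=2z/\sqrt{Ta_j(1-a_j)}$ for $j\ge1$. Iterate
$$\mu^{(j+1)}=\mu^{(j)}+h_j(1-a_j,-a_j),\qquad\Delta^{(j+1)}=\Delta^{(j)}+h_j,\qquad a_{j+1}=a_j+\frac H{T\Delta^{(j+1)}},$$
until the first $J$ with $a_J>1-\kappa$.

By induction, the two observations give $\mathbb P_{\mu^{(j)}}(N_1>a_jT)\le\alpha$ for $j\ge1$, as long as the instances stay in $[0,1]^2$. For $1\le j<J$, the regret bound then forces $\Delta^{(j)}\le2R/(\kappa T)$. Every step $h_j$ has order $T^{-1/2}$. So the instances do stay in $[0,1]^2$, the index $J$ is finite, and $\Delta^{(J)}=O(R/T)$. Therefore
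$$\sum_{j=1}^{J-1}\frac{a_{j+1}-a_j}{\sqrt{a_j(1-a_j)}}=\frac H{2z\sqrt T}\sum_{j=1}^{J-1}\frac{h_j}{\Delta^{(j+1)}}\le\frac H{2z\sqrt T}\log\frac{\Delta^{(J)}}{\Delta^{(1)}}\le\frac{H\,(L+O(1))}{2z\sqrt T}.$$
Every increment $a_{j+1}-a_j$ is $O(1/L)$. The left side thus converges to $\int_{1/2}^{1-\kappa}(a(1-a))^{-1/2}\,da$. Letting $\kappa\downarrow0$ and $z\uparrow z_\alpha$ completes the proof. ∎
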